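\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\mre}{\mathrm{e}}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{A second-order primal-dual method with penalty feedback: Exponential convergence at a rate independent of the constraint matrix and the regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the composite problem of minimizing $f(x)+g(Tx)$, we construct a second-order primal-dual method that converges exponentially at a rate that depends neither on the entries of $T$ nor on $g$. Here $f$ is smooth and strongly convex with condition number $\kappa$, $g$ is any separable closed convex function, and $T$ is any matrix with $m$ rows. No rank condition, error bound, or strict feasibility is required. The method is based on the proximal augmented Lagrangian, with one penalty parameter per row adjusted by feedback. It reaches accuracy $\epsilon$ with $O(\sqrt{\kappa}\log(1/\epsilon))$ gradient evaluations, which is the optimal order, and $O((\sqrt{\kappa}+\sqrt{m})\log(1/\epsilon))$ linear systems. Even for linear inequality constraints, this replaces the product $\sqrt{\kappa m}$ that results from nesting an interior-point method in an accelerated gradient method by a sum. The proof uses an explicit Lyapunov function, which is quadratic whenever $f$ is.
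\end{abstract}

\section{Introduction}

Primal-dual dynamics solve constrained optimization problems by seeking a saddle point of a Lagrangian. They go back to~\cite{ahu} and are a standard tool in network optimization~\cite{feipag}. The proximal augmented Lagrangian~\cite{dkj19} extends them to nonsmooth objectives $f(x)+g(Tx)$, where $g$ is accessed through its proximal operator.

When $f$ is smooth and strongly convex and $T$ has full row rank, the resulting gradient flow is globally exponentially stable. This was proved with integral quadratic constraints in~\cite{dkj19}, and with quadratic Lyapunov functions by Qu and Li~\cite{quli} for affine constraints and by Ding and Jovanovi\'c~\cite{dinjov} for general regularizers. The rate estimates deteriorate with the smallest singular value of $T$. The rank condition also excludes every problem with more constraints than variables. Without it, global exponential stability can fail, although semi-global results hold for structured problems~\cite{tanquli,opj}. The condition reappears in recent redesigns of the multiplier dynamics~\cite{liuhu}. Some dependence on $T$ is unavoidable for methods that only multiply by $T$ and $T^T$~\cite{sckr}. For linear programs, such methods can be made to depend polynomially on a condition measure of the matrix and logarithmically on the other data~\cite{chtv}.

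Second-order methods solve linear systems and may escape this limitation. A generalized Newton method for the proximal augmented Lagrangian was proposed in~\cite{dkj22}, again for full row rank, and~\cite{dinjov} closes by asking for a quadratic Lyapunov function for it. A Newton flow has a natural unit rate, but the length of a reliable Newton step is limited by the discontinuities of the generalized Hessian. The underlying question is thus whether a second-order primal-dual method can have a global rate \emph{per linear system} that is unaffected by $T$ and $g$.

Interior-point methods give a partial answer. For quadratic $f$ and $m$ linear inequalities they need $O(\sqrt m\log(1/\epsilon))$ Newton steps, and the universal barrier extends this in principle to separable $g$~\cite{ren,nesnem}. They require a barrier for $g$ and do not apply to a general $f$ known through its gradient. For such $f$, an interior-point method can evaluate the proximal steps of an inexact accelerated gradient method~\cite{slb}, at a cost of $O(\sqrt{\kappa m}\log^2(1/\epsilon))$ linear systems. Cutting-plane schemes avoid barriers for the objective, but their number of oracle calls grows linearly with the dimension; see, e.g.,~\cite{dong}.

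In this paper, we answer the question affirmatively for every matrix $T$ and every separable $g$. Our method needs $O(\sqrt\kappa\log(1/\epsilon))$ gradients and $O((\sqrt\kappa+\sqrt m)\log(1/\epsilon))$ linear systems. To our knowledge, this additive bound is new even for linear inequalities. Two mechanisms are responsible. First, derivatives of the Moreau envelope are replaced by finite differences, and a feedback law on the penalty parameters holds the secant slopes of the proximal operator near $1/2$. This makes Newton steps reliable for every separable $g$, with absolute constants. Second, the multiplier enters an accelerated primal update through an extrapolation. The decrease of the Lyapunov function then bounds the total number of Newton steps.

Several ingredients have precedents. Smoothing by averaging appears in~\cite{cheman}, and smoothing was combined with rescaling for linear complementarity problems in~\cite{xubur}. Secant and per-constraint penalty updates are used in ADMM~\cite{xfg,super}, and our update has the algebraic form of the variance update in~\cite{vamp}. The primal update combines Nesterov's method~\cite{nes} with Hessian-driven damping of the nonsmooth term~\cite{amr}. Counting gradients separately from other operations follows~\cite{lan}.

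Section~\ref{sec.pro} states the problem and the method. Section~\ref{sec.main} constructs the Lyapunov function and proves the convergence result. Section~\ref{sec.ex} illustrates it for inequality constraints, and Section~\ref{sec.con} discusses its limitations.

\section{Problem formulation and background}
\label{sec.pro}

We study the problem
\begin{equation}
\minimize_{x,\,z}\ f(x)+g(z)\quad\text{subject to}\quad Tx-z=0,
\label{eq.opt}
\end{equation}
where $T\in\mathbb R^{m\times n}$ is arbitrary. Norms are Euclidean.

\begin{assumption}\label{as.f}
The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz. We write $\kappa:=L_f/m_f$.
\end{assumption}

\begin{assumption}\label{as.g}
The regularizer is $g(z)=\sum_{i=1}^m g_i(z_i)$, with each $g_i$ proper, closed, and convex.
\end{assumption}

\begin{assumption}\label{as.kkt}
There is a pair $(x^\star,y^\star)$ such that
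\begin{equation}
\nabla f(x^\star)+T^Ty^\star=0,\qquad y^\star\in\partial g(Tx^\star).
\label{eq.kkt}
\end{equation}
\end{assumption}

The minimizer $x^\star$ is unique. The multiplier need not be, and we fix any one.

\subsection{Proximal augmented Lagrangian}

For $\mu_i>0$, the Moreau envelope of $g_i$ is
\[
M_{\mu_ig_i}(v):=\min_z\Big(g_i(z)+\frac{(z-v)^2}{2\mu_i}\Big),
\]
and the minimizer is $\prox_{\mu_ig_i}(v)$. The proximal operator is nondecreasing and $1$-Lipschitz, and $M'_{\mu_ig_i}(v)=(v-\prox_{\mu_ig_i}(v))/\mu_i$. Moreover, $y\in\partial g_i(z)$ if and only if $z=\prox_{\mu_ig_i}(z+\mu_iy)$. A \emph{proximal evaluation} returns both the minimizer and the minimum.

With one penalty parameter per row, the proximal augmented Lagrangian of~\cite{dkj19} is
\[
\mathcal L_\mu(x;y)=f(x)+\sum_{i=1}^m\Big(M_{\mu_ig_i}(v_i)-\frac{\mu_i}{2}y_i^2\Big),
\]
where $v_i:=(Tx)_i+\mu_iy_i$. Stationarity in $y$ means $y_i=M'_{\mu_ig_i}(v_i)$. We approximate this derivative, and that of the proximal operator, by central differences. Given a width $\delta>0$, let $h_i:=\delta\sqrt{\mu_i}$ and
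\begin{equation}
\begin{aligned}
\hat y_i&:=\frac{M_{\mu_ig_i}(v_i+h_i)-M_{\mu_ig_i}(v_i-h_i)}{2h_i},\\
p_i&:=\frac{\prox_{\mu_ig_i}(v_i+h_i)-\prox_{\mu_ig_i}(v_i-h_i)}{2h_i}.
\end{aligned}
\label{eq.fd}
\end{equation}
The method keeps the following two residuals small:
\begin{equation}
r_i:=2\sqrt{\mu_i}\,(y_i-\hat y_i),\qquad q_i:=\delta\,(2p_i-1).
\label{eq.rq}
\end{equation}

\subsection{Examples}

Taking each $g_i$ to be the indicator function of a closed interval gives any system of linear equations and inequalities, including redundant and degenerate ones. Total variation and the generalized lasso correspond to $g=\|\cdot\|_1$. Hinge, logistic, and other convex losses of linear forms can also be placed in $g$, with the feature vectors as rows of $T$.

Since our rate does not depend on $T$, a linear change of variables allows $\kappa$ to be measured in any Euclidean norm. In particular, one may take $\kappa=1$ when $f$ is a known quadratic.

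\subsection{Second-order primal-dual dynamics with penalty feedback}

Let $x_0$ be any initial point and let $R>0$ satisfy
\begin{equation}
R\ \ge\ R^\star:=\|x_0-x^\star\|+\|T(x_0-x^\star)\|+\|y^\star\|.
\label{eq.R}
\end{equation}
The cost will be logarithmic in $R$, and Proposition~\ref{pr.free} removes the need to know it. The parameters are
\begin{equation}
\theta:=\frac{1}{10\sqrt\kappa},\ \ \alpha:=\frac{m_f}{\theta},\ \ N:=\lceil 500\,\theta\sqrt m\,\rceil,\ \ c:=\frac1{200},
\label{eq.par}
\end{equation}
and the initial state is
\begin{equation}
\begin{gathered}
w_0=x_0,\qquad y_0=0,\\
\delta_0^2=(L_f+7200\sqrt m)R^2,\qquad \mu_i=\delta_0^2/(36R^2).
\end{gathered}
\label{eq.init}
\end{equation}

We first modify $g$ away from the solution. Let $B:=3R$ and $z_i^\pm:=\prox_{g_i}((Tx_0)_i\pm R)$. Define $\bar g_i$ to equal $g_i$ on $[z_i^-,z_i^+]$ and to continue affinely, with slope $-B$ on the left and $B$ on the right.

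\begin{lemma}\label{lem.init}
Each $\bar g_i$ is convex, and a proximal evaluation of $\bar g_i$ requires at most one of $g_i$. Conditions~\eqref{eq.kkt} hold with $\bar g:=\sum_i\bar g_i$ in place of $g$. The residuals of $\bar g$ at the initial state satisfy $q=0$ and $\|r\|\le c\delta_0/2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app.init}.
\end{proof}

In the method and its analysis, $g$ stands for $\bar g$. Let $D:=\mathrm{diag}(\mu_1,\dots,\mu_m)$. Iteration $k$ evaluates one gradient and forms
\begin{equation}
\begin{aligned}
u&:=(x_k+\theta w_k)/(1+\theta),\\
d&:=\alpha(u-x_k)-\theta\big(\nabla f(u)+T^Ty_k\big).
\end{aligned}
\label{eq.ud}
\end{equation}
Starting from $(x,y,\tau)=(x_k,y_k,0)$, it then repeats the following \emph{Newton step} until $\tau=1$.

\begin{enumerate}
\item Evaluate $r$. For a parameter $t$, let $(\xi,\zeta)$ solve
\begin{equation}
\alpha\xi+T^T\zeta=t\,d,\qquad D^{-1/2}T\xi-D^{1/2}\zeta=r,
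\label{eq.newton}
\end{equation}
and let $\sigma:=D^{-1/2}T\xi+D^{1/2}\zeta$. Choose the largest $t\in[0,1/N]$ for which $\|\sigma\|\le c\delta$.
\item With $a:=\min\{1,(1-\tau)/t\}$, update
\[
(x,y,\tau)\leftarrow(x,y,\tau)+a\,(\xi,\zeta,t).
\]
\item Evaluate $p$ at the new point and apply the feedback
\begin{equation}
\mu_i\leftarrow\mu_i\,p_i/(1-p_i).
\label{eq.fb}
\end{equation}
\item Update $\delta\leftarrow\delta\,\mre^{-\theta at/4}$.
\end{enumerate}

The final pair $(x,y)$ is $(x_{k+1},y_{k+1})$, and
\begin{equation}
w_{k+1}:=x_k+(x_{k+1}-x_k)/\theta.
\label{eq.w}
\end{equation}
The values of $\mu$ and $\delta$ carry over, so iteration $k$ starts with width $\delta_k=\delta_0\mre^{-\theta k/4}$.

The second equation in~\eqref{eq.newton} is Newton's equation for $y=\hat y$ when all $p_i=1/2$. Eliminating $\zeta$ gives
\[
(\alpha I+T^TD^{-1}T)\,\xi=t\,d+T^TD^{-1/2}r.
\]
Thus $\sigma$ is affine in $t$, and $t$ is found from a scalar quadratic equation. A Newton step costs one positive definite system with two right-hand sides and four proximal evaluations per row. We call the step \emph{full} if $a=1$. The first step of an iteration is always full, and only the last can fail to be.

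\section{Exponential convergence via a Lyapunov function}
\label{sec.main}

In this section, we show that the method is well defined, bound its error, and count its Newton steps.

\subsection{A system-theoretic viewpoint of the method}

We regard the method as an interconnection of two blocks. The first contains $f$. Summing the first equation in~\eqref{eq.newton}, with weights $a$, over a completed iteration gives
\begin{equation}
\alpha\,\Delta x+T^T\Delta y=d,
\label{eq.block}
\end{equation}
where $\Delta x:=x_{k+1}-x_k$ and $\Delta y:=y_{k+1}-y_k$. This block is dissipative for every sequence of multipliers. To state this, let
\[
F(x):=f(x)-f(x^\star)-\nabla f(x^\star)^T(x-x^\star)
\]
and
\begin{equation}
\begin{aligned}
V_k:={}&F(x_k)+\frac{m_f}{2}\|w_k-x^\star\|^2\\
&+(y_k-y^\star)^TT(x_k-x^\star).
\end{aligned}
\label{eq.V}
\end{equation}
The last term is the coupling term of the Lyapunov functions in~\cite{quli,dinjov}.

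\begin{lemma}\label{lem.diss}
Equations~\eqref{eq.ud},~\eqref{eq.w}, and~\eqref{eq.block} imply
\[
V_{k+1}\le(1-\theta)V_k-\frac{1-\theta}{\theta}\,\Delta y^TT\Delta x.
\]
\end{lemma}

\begin{proof}
A tilde denotes the deviation from $x^\star$ or $y^\star$. Let $\lambda:=y_k+\Delta y/\theta$ and $\bar w:=(1-\theta)w_k+\theta u$. By~\eqref{eq.ud}, $u=(1-\theta)x_k+\theta\bar w$, so $x_{k+1}-u=\theta(w_{k+1}-\bar w)$. Using~\eqref{eq.kkt}, we can write~\eqref{eq.block} as
\begin{equation}
\theta\nabla F(u)=-m_f(w_{k+1}-\bar w)-\theta T^T\tilde\lambda.
\label{eq.grad}
\end{equation}
Since $L_f\theta^2\le m_f$,
\[
F(x_{k+1})\le F(u)+\nabla F(u)^T(x_{k+1}-u)+\tfrac{m_f}{2}\|w_{k+1}-\bar w\|^2.
\]
Substitute $x_{k+1}=(1-\theta)x_k+\theta x^\star+\theta\tilde w_{k+1}$. Convexity at $x_k$ and strong convexity at $x^\star$ give
\begin{align*}
F(x_{k+1})\le{}&(1-\theta)F(x_k)-\tfrac{\theta m_f}{2}\|\tilde u\|^2\\
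&+\theta\nabla F(u)^T\tilde w_{k+1}+\tfrac{m_f}{2}\|w_{k+1}-\bar w\|^2.
\end{align*}
By~\eqref{eq.grad}, the second line equals
\[
\tfrac{m_f}{2}\big(\|\bar w-x^\star\|^2-\|\tilde w_{k+1}\|^2\big)-\theta\tilde\lambda^TT\tilde w_{k+1}.
\]
Since $\|\bar w-x^\star\|^2\le(1-\theta)\|\tilde w_k\|^2+\theta\|\tilde u\|^2$, we obtain
\begin{multline*}
F(x_{k+1})+\tfrac{m_f}{2}\|\tilde w_{k+1}\|^2\\
\le(1-\theta)\big(F(x_k)+\tfrac{m_f}{2}\|\tilde w_k\|^2\big)-\theta\tilde\lambda^TT\tilde w_{k+1}.
\end{multline*}
Finally, $(x_{k+1},y_{k+1})=(1-\theta)(x_k,y_k)+\theta(w_{k+1},\lambda)$, and hence
\begin{align*}
\tilde y_{k+1}^TT\tilde x_{k+1}={}&(1-\theta)\tilde y_k^TT\tilde x_k+\theta\tilde\lambda^TT\tilde w_{k+1}\\
&-\tfrac{1-\theta}{\theta}\Delta y^TT\Delta x.
\end{align*}
Adding the last two displays proves the claim.
\end{proof}

The second block contains $g$ and the feedback. We describe it in Minty's coordinates~\cite{minty}. Fix a row, drop its index, and let $z$ be the corresponding entry of $Tx$. To a point $(z',y')$ assign
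\begin{equation}
\begin{aligned}
s&:=(z'-z)/\sqrt\mu+\sqrt\mu\,(y'-y),\\
\nu&:=(z'-z)/\sqrt\mu-\sqrt\mu\,(y'-y).
\end{aligned}
\label{eq.coord}
\end{equation}
Then $y'\in\partial g(z')$ if and only if $\nu=\phi(s)$, where
\[
\phi(s):=2\big(\prox_{\mu g}(v+\sqrt\mu\,s)-z\big)/\sqrt\mu-s
\]
is $1$-Lipschitz on $\mathbb R$. Equivalently, $\phi(s)=s-2\sqrt\mu\,(M'_{\mu g}(v+\sqrt\mu s)-y)$. The residuals~\eqref{eq.rq} are therefore
\begin{equation}
r=\frac1{2\delta}\int_{-\delta}^{\delta}\phi(s)\,\mathrm ds,\qquad q=\frac{\phi(\delta)-\phi(-\delta)}{2}.
\label{eq.rqphi}
\end{equation}
Comparing $\phi$ on each half of $[-\delta,\delta]$ with its value at the outer endpoint gives $|r-(\phi(\delta)+\phi(-\delta))/2|\le\delta/2$. Thus
\begin{equation}
|\phi(\pm\delta)|\le\delta/2+|r|+|q|.
\label{eq.end}
\end{equation}

The next lemma gives the effect of items 2--4 of a Newton step on one row. Its constants do not involve $g$.

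\begin{lemma}\label{lem.scalar}
Let $r^+$ and $q^+$ be the residuals of one row after one of the following operations.

(i) If $(z,y)$ is moved to the point with coordinates $(s,\nu)$, then
\[
|q^+-q|\le|s|,\qquad |r^+-r+\nu|\le\big(|q||s|+s^2/2\big)/\delta.
\]

(ii) If $|r|,|q|\le\delta/50$ and $\mu$ is updated by~\eqref{eq.fb}, then
\[
|q^+|\le0.6\,|q|,\qquad|r^+-r|\le2q^2/\delta.
\]

(iii) If $\delta$ is decreased to $\delta^+>0$, then
\[
|q^+-q|\le\delta-\delta^+,\qquad|r^+-r|\le(\delta-\delta^+)/2.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app.scalar}.
\end{proof}

\begin{lemma}\label{lem.inv}
Every Newton step is well defined and has $t>0$. Before and after each step,
\begin{gather}
\|r\|\le c\delta/2,\qquad\|q\|\le2c\delta,\label{eq.inv}\\
(y-y^\star)^TT(x-x^\star)\ge-m\delta^2.\label{eq.sector}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.init},~\eqref{eq.inv} holds initially. Suppose that it holds before a step. From~\eqref{eq.newton},
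\begin{equation}
4\,\zeta^TT\xi=\|\sigma\|^2-\|r\|^2.
\label{eq.power}
\end{equation}
At $t=0$ we have $\zeta^TT\xi=-\alpha\|\xi\|^2\le0$, so $\|\sigma\|\le c\delta/2$. The selected $t$ is therefore positive.

Item 2 moves row $i$ to the point with coordinates $(a\sigma_i,ar_i)$. By Lemma~\ref{lem.scalar}(i), the new residual vectors satisfy
\[
\|q'\|\le3c\delta,\qquad\|r'\|\le(1-a)\|r\|+2.5\,c^2\delta.
\]
Both are below $\delta/50$. Hence $0<p_i<1$, and Lemma~\ref{lem.scalar}(ii) applies to item 3. In item 4,
\[
\delta-\delta^+\le\theta\delta/(4N)\le c\delta/(10\sqrt m).
\]
Parts (ii) and (iii) now give, at the end of the step,
\begin{align*}
\|q^+\|&\le(1.8+0.1)\,c\delta,\\
\|r^+\|&\le(1-a)\|r\|+20.5\,c^2\delta+0.05\,c\delta\\
&\le(1-a)\|r\|+0.16\,c\delta.
\end{align*}
Since $\delta^+\ge0.999\,\delta$, we have $\|q^+\|\le2c\delta^+$. After a full step, $\|r^+\|\le0.2\,c\delta^+$. A step that is not full is immediately preceded by a full one, so it ends with $\|r^+\|\le0.36\,c\delta\le c\delta^+/2$. This proves~\eqref{eq.inv}.

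By~\eqref{eq.end} and~\eqref{eq.inv}, $|\phi(\pm\delta)|\le\delta$ in every row. Hence $|\phi(s)|\le|s|$ for $|s|\ge\delta$, and $|\phi(s)|\le2\delta$ otherwise. Every point $(z',y')$ of the graph of $\partial g_i$ thus satisfies
\[
(z'-z)(y'-y)=\big(s^2-\phi(s)^2\big)/4\ge-\delta^2.
\]
Taking $(z',y')=((Tx^\star)_i,y_i^\star)$ and summing over $i$ gives~\eqref{eq.sector}.
\end{proof}

\subsection{Lyapunov-based analysis of the convergence rate}

Our Lyapunov function is
\begin{equation}
U_k:=V_k+m\delta_k^2\ \ge\ \frac{m_f}{2}\|x_k-x^\star\|^2,
\label{eq.U}
\end{equation}
where the inequality follows from~\eqref{eq.sector}. For quadratic $f$, it is a quadratic form in $\delta$ and the deviations of $x$, $w$, and $y$.

A single iteration may need many Newton steps. The next lemma shows that such an iteration makes the dissipation in Lemma~\ref{lem.diss} proportionally large. Let $J_k$ be the number of Newton steps in iteration $k$, and let $S_k$ be the number of those that are full and have $t<1/N$.

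\begin{lemma}\label{lem.inner}
Every iteration terminates. Moreover, $J_k\le S_k+2N$ and
\[
\Delta y^TT\Delta x\ \ge\ \frac{c^2N\delta_k^2}{16}\,(2S_k-N).
\]
\end{lemma}

\begin{proof}
Index the steps of the iteration by $j$, and consider any finite initial segment of them. Let $X:=\sum_ja_j\xi_j$. By~\eqref{eq.newton},
\[
t_j\,d^T\xi_j=\alpha\|\xi_j\|^2+\zeta_j^TT\xi_j.
\]
Since $\sum_ja_jt_j\le1$, the Cauchy--Schwarz inequality gives $\|X\|^2\le\sum_j(a_j/t_j)\|\xi_j\|^2$. Therefore
\begin{equation}
\sum_j\frac{a_j}{t_j}\,\zeta_j^TT\xi_j\ \le\ d^TX-\alpha\|X\|^2\ \le\ \frac{\|d\|^2}{4\alpha}.
\label{eq.sum}
\end{equation}

Throughout the iteration, $0.95\,\delta_k^2\le\delta^2\le\delta_k^2$. If $t_j<1/N$, then $\|\sigma\|=c\delta$, and~\eqref{eq.inv} and~\eqref{eq.power} give
\[
\zeta_j^TT\xi_j\ge3c^2\delta^2/16\ge c^2\delta_k^2/8.
\]
Such a step contributes a positive amount to the sum in~\eqref{eq.sum}, and at least $c^2N\delta_k^2/8$ if it is full.

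If $t_j=1/N$, then $\zeta_j^TT\xi_j\ge-c^2\delta_k^2/16$. The weights $a_j$ of these steps sum to at most $N$, so together they contribute at least $-c^2N^2\delta_k^2/16$.

It follows from~\eqref{eq.sum} that $S_k$ is finite. At most $N$ full steps have $t_j=1/N$, and at most one step is not full. Hence the iteration terminates, with $J_k\le S_k+N+1\le S_k+2N$. For the complete iteration $X=\Delta x$, and by~\eqref{eq.block} the middle term of~\eqref{eq.sum} equals $\Delta y^TT\Delta x$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{as.f}--\ref{as.kkt} and~\eqref{eq.R} hold, and let
\[
C:=(3\sqrt m+\sqrt\kappa)\sqrt{(L_f+7200\sqrt m)/m_f}.
\]
Then, for every $k\ge0$,
\begin{equation}
\|x_k-x^\star\|\ \le\ C\,R\,\mre^{-k/(40\sqrt\kappa)}.
\label{eq.rate}
\end{equation}
The first $k$ iterations use $k$ gradient evaluations and at most
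\begin{equation}
5\,\big\lceil50\sqrt{m/\kappa}\,\big\rceil\,(k+10\sqrt\kappa)
\label{eq.count}
\end{equation}
Newton steps. In particular, for $0<\epsilon\le R$, accuracy $\|x_k-x^\star\|\le\epsilon$ is reached with $O(\sqrt\kappa\log(CR/\epsilon))$ gradient evaluations and
\[
O\big((\sqrt\kappa+\sqrt m)\log(CR/\epsilon)\big)
\]
Newton steps. The implied constants are absolute.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem.diss} and~\ref{lem.inner}, together with $\delta_{k+1}\le\delta_k$, yield
\[
U_{k+1}\le(1-\theta)U_k+\theta m\delta_k^2-\frac{1-\theta}{\theta}\,\frac{c^2N\delta_k^2}{16}(2S_k-N).
\]
By~\eqref{eq.par}, $\theta^2m\le0.16\,c^2N^2$ and $\theta\le0.1$. Thus
\[
U_{k+1}\le(1-\theta)U_k+\frac{c^2N\delta_k^2}{\theta}\Big(\frac N4-\frac{S_k}{10}\Big).
\]
Let $W_k:=\theta^2U_k/(c^2N^2\delta_k^2)$, which is nonnegative by~\eqref{eq.U}. Since $\delta_{k+1}^2/\delta_k^2=\mre^{-\theta/2}\ge1-\theta/2$,
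\begin{equation}
\Big(1-\frac\theta2\Big)W_{k+1}\le(1-\theta)W_k+\theta\Big(\frac14-\frac{S_k}{10N}\Big).
\label{eq.W}
\end{equation}

By~\eqref{eq.R} and~\eqref{eq.init}, $V_0\le(L_f+1)R^2\le\delta_0^2$. Hence $U_0\le2m\delta_0^2$ and $W_0\le1/2$. Induction in~\eqref{eq.W} gives $W_k\le1/2$ for all $k$. By~\eqref{eq.U},
\[
\|x_k-x^\star\|\le\frac{cN}{\theta}\,\frac{\delta_0}{\sqrt{m_f}}\,\mre^{-\theta k/4}.
\]
Since $N/\theta\le500\sqrt m+10\sqrt\kappa$, this proves~\eqref{eq.rate}.

Summing~\eqref{eq.W} over the first $k$ iterations and using $W_j\ge0$ gives
\[
\theta\sum_{j<k}\Big(\frac{S_j}{10N}-\frac14\Big)\le W_0\le\frac12.
\]
Thus $\sum_{j<k}S_j\le2.5Nk+5N/\theta$. By Lemma~\ref{lem.inner}, $\sum_{j<k}J_j\le5N(k+1/\theta)$, which is~\eqref{eq.count}. The last statement follows by taking $k=\lceil40\sqrt\kappa\log(CR/\epsilon)\rceil$.
\end{proof}

The matrix $T$ and the function $g$ affect these bounds only through $m$ and the initial distance $R$. Apart from the factor $C$ inside the logarithm, the number of gradients matches the high-dimensional lower bound for $g=0$~\cite{nes}. When $\kappa\ge m$, an arbitrary polyhedral constraint costs a bounded number of linear systems per gradient on average.

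We next show that $R$ need not be known.

\begin{proposition}\label{pr.free}
Let Assumptions~\ref{as.f}--\ref{as.kkt} hold. For $j=0,1,\dots$, run the method from $x_0$ with $R=R_j:=C^{2^j}$ for $k_j:=\lceil120\sqrt\kappa\log R_j\rceil$ iterations. Abandon a run if one of its steps is undefined or if it exceeds the budget~\eqref{eq.count} for $k=k_j$. Let $\Lambda:=\log\max\{C,R^\star,1/\epsilon\}$. Then some run returns a point within $\epsilon$ of $x^\star$ after a total of $O(\sqrt\kappa\,\Lambda)$ gradient evaluations and $O((\sqrt\kappa+\sqrt m)\Lambda)$ Newton steps. All later runs also have this accuracy.
\end{proposition}

\begin{proof}
If $R_j\ge R^\star$, Theorem~\ref{thm.main} shows that run $j$ is completed with error at most $CR_j^{-2}\le1/R_j$. The first $j$ with $R_j\ge\max\{R^\star,1/\epsilon\}$ has $\log R_j\le2\Lambda$. Since $C\ge4$, run $j$ costs $O(\sqrt\kappa\log R_j)$ gradients and $O((\sqrt\kappa+\sqrt m)\log R_j)$ Newton steps. These bounds form geometric series.
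\end{proof}

\section{Illustrative examples}
\label{sec.ex}

We first show that the gradient flow $\dot x=-\nabla_x\mathcal L_\mu$, $\dot y=\nabla_y\mathcal L_\mu$, with a fixed scalar penalty, has no comparable guarantee. For small $b>0$, consider
\[
\minimize_x\ \tfrac12(x-1)^2\quad\text{subject to}\quad x\le0,\ \ x\le b,
\]
whose solution is $x^\star=0$, $y^\star=(1,0)$. Substitution shows that
\[
x(t)=b/2,\quad y_1(t)=bt/2,\quad y_2(t)=1-b(1+t)/2
\]
is a trajectory for $0\le t\le2/b-1-1/\mu$. Its initial distance from the solution is bounded, yet the primal error stays at $b/2$ for a time of order $1/b$. No exponential estimate can therefore hold uniformly in $b$, even with $f$ and $T$ fixed. In contrast, Theorem~\ref{thm.main} applies from $x_0=b/2$ with $R=3$ for all $b\in(0,1)$.

We next identify the points at which the residuals~\eqref{eq.rq} vanish. Let $g_i$ be the unmodified indicator function of $z_i\le b_i$, so that $\prox_{\mu_ig_i}(v)=\min\{v,b_i\}$. Then $q_i=0$ forces $v_i=b_i$, and $r_i=0$ gives $y_i=h_i/(4\mu_i)$. Hence
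\[
y_i\,\big(b_i-(Tx)_i\big)=\frac{\delta^2}{16},\qquad\mu_i=\frac{b_i-(Tx)_i}{y_i}.
\]
These are the centrality condition and the scaling of primal-dual interior-point methods. The feedback~\eqref{eq.fb} recovers them from proximal evaluations alone, and it supplies their counterpart for every univariate convex function.

\section{Concluding remarks}
\label{sec.con}

Feedback on the penalty parameters of the proximal augmented Lagrangian removes the rank assumption from the exponential convergence theory for separable regularizers. It also removes the dependence of the rate on the constraint matrix. A single Lyapunov inequality certifies the accelerated rate and shows that the costs of acceleration and of handling the nonsmooth term add.

The result concerns the primal error of a discrete-time method in exact arithmetic. We do not claim convergence of the multipliers, and our Lyapunov function is not a certificate for the fixed-penalty flow of~\cite{dkj22}. The constants were chosen to shorten the proofs, and the method has not been tested numerically. It remains open whether the feedback extends to block-separable regularizers, and whether $\sqrt m$ can be replaced by $\sqrt{\mathrm{rank}\,T}$ up to logarithmic factors, as it can for linear programs~\cite{leesid}.

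\appendix

\subsection{Proof of Lemma~\ref{lem.init}}
\label{app.init}

Fix a row and drop its index. Let $z:=(Tx_0)_i$, $z^\star:=(Tx^\star)_i$, and $y^\pm:=z\pm R-z^\pm\in\partial g(z^\pm)$. By~\eqref{eq.R}, $z^\star+y^\star\in[z-R,z+R]$, and $z^\star=\prox_g(z^\star+y^\star)$. Both $\prox_g(v)$ and $v-\prox_g(v)$ are nondecreasing and $1$-Lipschitz in $v$. Hence $z^-\le z^\star\le z^+$, $|z^\pm-z^\star|\le2R$, and $|y^\pm-y^\star|\le2R$. It follows that
\[
|z^\pm-z|\le B,\qquad|y^\pm|\le B.
\]

The secant slopes of $g$ on $[z^-,z^+]$ lie in $[y^-,y^+]\subset[-B,B]$, so $\bar g$ is convex and $B$-Lipschitz. The subgradient inequality for $y^\star$ at $z^\star$ holds on $[z^-,z^+]$. It extends to the affine pieces because $|y^\star|\le B$. Thus~\eqref{eq.kkt} is preserved.

The point $\prox_{\mu\bar g}(v)$ equals $v-\mu B$ if $v\ge z^++\mu B$, and $v+\mu B$ if $v\le z^--\mu B$. Otherwise it is the projection of $\prox_{\mu g}(v)$ onto $[z^-,z^+]$. The value of $\bar g$ at this point is obtained from $M_{\mu g}(v)$ or from the stored values $g(z^\pm)$.

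At the initial state, $v=z$, $\mu=\delta_0^2/(4B^2)\ge1$, and $h=2\mu B$. Hence $\prox_{\mu\bar g}(v\pm h)=z\pm\mu B$, which gives $p=1/2$ and $q=0$. Also,
\begin{align*}
M_{\mu\bar g}(v+h)-M_{\mu\bar g}(v-h)&=\bar g(z+\mu B)-\bar g(z-\mu B)\\
&=\bar g(z+B)-\bar g(z-B),
\end{align*}
which is at most $2B^2$ in absolute value. Each entry of $r$ is therefore bounded by $2B^2/\delta_0$, and $\|r\|\le18\sqrt mR^2/\delta_0\le c\delta_0/2$ by~\eqref{eq.init}.

\subsection{Proof of Lemma~\ref{lem.scalar}}
\label{app.scalar}

(i) The new graph is $\phi^+(\cdot)=\phi(\cdot+s)-\nu$. Let $q(t):=(\phi(t+\delta)-\phi(t-\delta))/2$, so that $|q(t)-q|\le|t|$. By~\eqref{eq.rqphi},
\[
q^+=q(s),\qquad r^+=r-\nu+\frac1\delta\int_0^sq(t)\,\mathrm dt,
\]
and both bounds follow.

(ii) Let $\beta:=q/\delta=2p-1$ and $\gamma:=\sqrt{1-\beta^2}$. Then $|\beta|\le0.02$ and $0\le1-\gamma\le\beta^2$. The new penalty is $\mu(1+\beta)/(1-\beta)$. By~\eqref{eq.coord}, the graph point $(s,\phi(s))$ receives the coordinates
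\begin{equation}
s'=\big(s-\beta\phi(s)\big)/\gamma,\qquad\phi^+(s')=\gamma\phi(s)-\beta s'.
\label{eq.boost}
\end{equation}
The map $s\mapsto s'$ is increasing and bi-Lipschitz. Let $s_\pm$ be the preimages of $\pm\delta$, and let $\phi_\pm:=\phi(s_\pm)$. Then
\begin{equation}
s_\pm\mp\delta=\beta\phi_\pm\mp(1-\gamma)\delta.
\label{eq.spm}
\end{equation}
Let $e:=\max|s_\pm\mp\delta|$. By~\eqref{eq.end}, $|\phi_\pm|\le0.54\,\delta+e$. Hence $e\le|\beta|(0.56\,\delta+e)$, which gives
\[
e\le0.58\,|q|,\qquad|\phi_\pm|\le0.56\,\delta.
\]
We also have $|(\phi_+-\phi_-)/2-q|\le e$. From~\eqref{eq.boost}, $q^+=\gamma(\phi_+-\phi_-)/2-q$, so
\[
|q^+|\le e+\beta^2|q|\le0.6\,|q|.
\]

For the other residual, the term $\beta s'$ in~\eqref{eq.boost} integrates to zero over $[-\delta,\delta]$. A change of variables gives
\begin{align*}
2\delta r^+&=\int_{s_-}^{s_+}\phi(s)\big(1-\beta\phi'(s)\big)\,\mathrm ds\\
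&=2\delta r+\int_\delta^{s_+}\!\phi-\int_{-\delta}^{s_-}\!\phi-\frac\beta2(\phi_+^2-\phi_-^2).
\end{align*}
The two remaining integrals differ from $(s_\pm\mp\delta)\phi_\pm$ by at most $e^2/2$ each. Substituting~\eqref{eq.spm} and using $|\phi_+-\phi_-|\le3.16\,|q|$, we obtain
\begin{align*}
2\delta|r^+-r|&\le\frac{|\beta|}{2}|\phi_+^2-\phi_-^2|+\beta^2\delta\,|\phi_++\phi_-|+e^2\\
&\le(1.77+1.12+0.34)\,q^2\ \le\ 4q^2.
\end{align*}

(iii) Both bounds follow from the Lipschitz property of $\phi$, using~\eqref{eq.rqphi} for $q$ and $r=\frac12\int_{-1}^1\phi(\delta t)\,\mathrm dt$ for $r$.

\begin{thebibliography}{99}

\bibitem{ahu} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{feipag} D.~Feijer and F.~Paganini, ``Stability of primal-dual gradient dynamics and applications to network optimization,'' \emph{Automatica}, vol.~46, 2010.

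\bibitem{dkj19} N.~K. Dhingra, S.~Z. Khong, and M.~R. Jovanovi\'c, ``The proximal augmented Lagrangian method for nonsmooth composite optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.

\bibitem{quli} G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, 2019.

\bibitem{dinjov} D.~Ding and M.~R. Jovanovi\'c, ``Global exponential stability of primal-dual gradient flow dynamics based on the proximal augmented Lagrangian: A Lyapunov-based approach,'' arXiv:1910.00783, 2019.

\bibitem{tanquli} Y.~Tang, G.~Qu, and N.~Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' \emph{Syst. Control Lett.}, vol.~144, 2020.

\bibitem{opj} I.~K. Ozaslan, P.~Patrinos, and M.~R. Jovanovi\'c, ``Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems,'' arXiv:2408.15969, 2024.

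\bibitem{liuhu} K.~Liu and J.~Hu, ``Fischer-Burmeister-based multiplier dynamics in inequality-constrained optimization,'' arXiv:2611.02991, 2026.

\bibitem{sckr} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik, ``An optimal algorithm for strongly convex minimization under affine constraints,'' in \emph{Proc. AISTATS}, 2022.

\bibitem{chtv} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A. V\'egh, ``A first order method for linear programming parameterized by circuit imbalance,'' arXiv:2311.01959, 2023.

\bibitem{dkj22} N.~K. Dhingra, S.~Z. Khong, and M.~R. Jovanovi\'c, ``A second order primal-dual method for nonsmooth convex composite optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~67, 2022.

\bibitem{ren} J.~Renegar, ``A polynomial-time algorithm, based on Newton's method, for linear programming,'' \emph{Math. Program.}, vol.~40, 1988.

\bibitem{nesnem} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

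\bibitem{slb} M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in \emph{Proc. NIPS}, 2011.

\bibitem{dong} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{cheman} C.~Chen and O.~L. Mangasarian, ``A class of smoothing functions for nonlinear and mixed complementarity problems,'' \emph{Comput. Optim. Appl.}, vol.~5, 1996.

\bibitem{xubur} S.~Xu and J.~V. Burke, ``A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques,'' \emph{Math. Program.}, vol.~86, 1999.

\bibitem{xfg} Z.~Xu, M.~A.~T. Figueiredo, and T.~Goldstein, ``Adaptive ADMM with spectral penalty parameter selection,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{super} P.~C.~N. Verheijen, D.~Goswami, and M.~Lazar, ``SuperADMM: Solving quadratic programs faster with dynamic weighting ADMM,'' arXiv:2506.11608, 2025.

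\bibitem{vamp} S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{amr} H.~Attouch, P.-E. Maing\'e, and P.~Redont, ``A second-order differential system with Hessian-driven damping; application to non-elastic shock laws,'' \emph{Differ. Equ. Appl.}, vol.~4, 2012.

\bibitem{lan} G.~Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol.~159, 2016.

\bibitem{minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, 1962.

\bibitem{leesid} Y.~T. Lee and A.~Sidford, ``Path finding methods for linear programming: Solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow,'' in \emph{Proc. FOCS}, 2014.

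\end{thebibliography}

\end{document}
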